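# A SHORT PROOF OF A CORRECTED FORM OF DING'S THEOREM ON GENERALIZED STRONGLY NONLINEAR QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of existence and of Ishikawa-type convergence for Ding's quasivariational inequality in a Hilbert space, with constraint sets $m(x)+K$ and with his strong monotonicity and Lipschitz hypotheses. The proof rests on one inequality for projections and on Banach's contraction principle. It requires $\kappa^2+\ell^2<1$, where $\kappa$ and $\ell$ are explicit constants of the data and the step size; the original argument requires $2\kappa+\ell<1$. The theorem as printed omits an inequality needed to obtain the latter condition, and a planar example shows that it is false in that form.

## 1. INTRODUCTION

In a quasivariational inequality the constraint set depends on the unknown. Ding [3] studied a class of such problems with constraint sets $m(x)+K$, two set-valued operators $T,A$ and an inner mapping $g$. His main result, Theorem 3.5 of [3], asserts that for strongly monotone $T,g$ and Lipschitz $T,A,g,m$, under a condition on the constants, a solution exists and an iteration of Ishikawa type [4] converges to it. His proof uses a fixed point reformulation, a set-valued fixed point theorem of Siddiqi and Ansari [11], and three rounds of estimates in the manner of Noor [9]. Each round yields the factor $\theta=2\kappa+\ell$, with $\kappa,\ell$ as in (6) below.

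Two other arguments are in use when $g=I$ and $A=0$. The first, associated with Noor and Oettli [10], bounds the dependence of the projection on the point and on the set separately and adds the bounds. It gives the factor $\kappa+\ell$; see Yao, Jolaoso and Shehu [13] for a recent account. The second inverts $I-m$ to obtain an ordinary variational inequality; see Wachsmuth [12] and Adly, Cojocaru and Le [1]. It leads to a different iteration. Further methods for moving sets are due to Nesterov and Scrimali [8] and to Jardim, Sagastizábal and Solodov [5].

Here a single inequality, Lemma 2.1, treats the point and the set together. Applied once, it gives the factor $\sqrt{\kappa^2+\ell^2}$, and both existence and convergence follow when this is less than 1. No set-valued fixed point theorem, separate estimate for the moving set, or inverse mapping is needed. No result of [3] is assumed.

One correction is unavoidable. Ding's proof uses $\theta<1$, but his printed hypothesis does not imply it, and Example 3.1 satisfies that hypothesis while having no solution. We therefore prove the theorem with the missing inequality restored (Corollary 3.1), as a special case of Theorem 3.1. This covers every case in which Ding's argument is valid.

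## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, identified with its dual, and let $K\subset H$ be nonempty, closed and convex. Let $g,m:H\to H$, let $T,A:H\to 2^H$ have nonempty values, and put $K(x)=m(x)+K$. The problem is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ with

$$g(x)\in K(x),\qquad (u-v,\;y-g(x))\ge 0\quad\text{for all }y\in K(x). \tag{1}$$

The following notions are those of [3].

*Definition 2.1* — A single-valued or set-valued mapping $S$ is *$\alpha$-strongly monotone* if $(u-u',x-x')\ge\alpha\|x-x'\|^2$, and *$\beta$-Lipschitz* if $\|u-u'\|\le\beta\|x-x'\|$, for all $x,x'\in H$ and all $u\in S(x)$, $u'\in S(x')$.

Write $P_K(w)$ for the point of $K$ nearest to $w$. As is well known,

$$p=P_K(w)\iff p\in K\ \text{ and }\ (p-w,\,c-p)\ge0\ \text{ for all }c\in K. \tag{2}$$

Indeed, $\|p+\tau(c-p)-w\|^2-\|p-w\|^2=2\tau(p-w,c-p)+\tau^2\|c-p\|^2$; let $\tau\downarrow0$ for one direction and take $\tau=1$ for the other.

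For any $\rho>0$, taking $c=y-m(x)$ in (2) shows that (1) is the same as

$$g(x)-m(x)=P_K\big(g(x)-m(x)-\rho(u-v)\big). \tag{3}$$

We also use the classical estimate obtained by expanding a square: if $(p,w)\ge\alpha\|w\|^2$ and $\|p\|\le\beta\|w\|$, then

$$\|w-\rho p\|^2\le(1-2\rho\alpha+\rho^2\beta^2)\|w\|^2. \tag{4}$$

*Lemma 2.1* — If $a_i,b_i\in H$ and $z_i=a_i+P_K(b_i-a_i)$ for $i=1,2$, then

$$\|z_1-z_2\|^2\le\|a_1-a_2\|^2+\|b_1-b_2\|^2. \tag{5}$$

PROOF : Put $z=z_1-z_2$, $a=a_1-a_2$, $b=b_1-b_2$. Apply (2) to each of the projections $z_i-a_i$, taking the other as $c$. This gives $(z_1-b_1,z-a)\le0\le(z_2-b_2,z-a)$, so $(z-b,z-a)\le0$. Hence

$$\|z\|^2+\|z-a-b\|^2=\|a\|^2+\|b\|^2+2(z-b,z-a)\le\|a\|^2+\|b\|^2.\qquad\blacksquare$$

*Remark 2.1* : The inequality $(z-b,z-a)\le0$ is the classical firm nonexpansiveness of $P_K$ (see [2]). Our contribution is to use it in the symmetric form (5).

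## 3. MAIN RESULTS

Fix constants $0<\alpha\le\beta$, $0<\lambda\le\sigma$, $\gamma,\mu\ge0$ and $\rho>0$. The inequalities $\alpha\le\beta$ and $\lambda\le\sigma$ follow automatically from the hypotheses of Theorem 3.1 when $H\ne\{0\}$. Put

$$t=\sqrt{1-2\rho\alpha+\rho^2\beta^2},\qquad \ell=t+\rho\gamma,\qquad \kappa=\mu+\sqrt{1-2\lambda+\sigma^2}. \tag{6}$$

*Algorithm 3.1* (Algorithm 3.2 of [3]) — Let $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$, and write

$$G(x,u,v)=x-g(x)+m(x)+P_K\big(g(x)-m(x)-\rho(u-v)\big).$$

Starting from any $x_0\in H$, set

$$y_n=(1-\beta_n)x_n+\beta_nG(x_n,\bar u_n,\bar v_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nG(y_n,u_n,v_n),$$

where $\bar u_n\in T(x_n)$, $\bar v_n\in A(x_n)$, $u_n\in T(y_n)$ and $v_n\in A(y_n)$.

**Theorem 3.1** — Let $T$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, $g$ be $\lambda$-strongly monotone and $\sigma$-Lipschitz, $A$ be $\gamma$-Lipschitz, and $m$ be $\mu$-Lipschitz. Suppose that

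$$q:=\sqrt{\kappa^2+\ell^2}<1.$$

Then (1) has exactly one solution $(x^*,u^*,v^*)$, and the sequences of Algorithm 3.1 satisfy $x_n\to x^*$, $u_n\to u^*$ and $v_n\to v^*$ in norm.

PROOF : Taking $x=x'$ in Definition 2.1 shows that $T$ and $A$ are single-valued. By (4) and the triangle inequality,

$$D=(I-g)+m\ \text{ is $\kappa$-Lipschitz},\qquad E=(I-\rho T)+\rho A\ \text{ is $\ell$-Lipschitz}.$$

By Lemma 2.1, the mapping

$$F(x):=G(x,Tx,Ax)=Dx+P_K(Ex-Dx)$$

is therefore $q$-Lipschitz. By Banach's principle it has a unique fixed point $x^*$. By (3), $(x^*,Tx^*,Ax^*)$ is then the unique solution of (1).

Put $e_n=\|x_n-x^*\|$. Then $\|y_n-x^*\|\le(1-\beta_n+q\beta_n)e_n\le e_n$, and so

$$e_{n+1}\le(1-\alpha_n+q\alpha_n)\,e_n\le e_0\exp\Big(-(1-q)\sum_{i=0}^n\alpha_i\Big)\to0.$$

Thus $x_n\to x^*$ and $y_n\to x^*$, whence $u_n=Ty_n\to Tx^*$ and $v_n=Ay_n\to Ax^*$. $\blacksquare$

*Remark 3.1* : The last paragraph of the proof is the usual argument for Ishikawa iterates, also used in [3]. That set-valued hypotheses in this subject can force single-valuedness was pointed out, for the Hausdorff metric, by Liu and Li [6]. For Definition 2.1 it is immediate.

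We now recover Ding's statement. With $k=2\kappa$, his condition (9) reads

$$\begin{gathered}k<1,\qquad \alpha>\gamma(1-k)+\sqrt{(\beta^2-\gamma^2)k(2-k)},\\[2pt] \left|\rho-\frac{\alpha-\gamma(1-k)}{\beta^2-\gamma^2}\right|<\frac{\sqrt{(\alpha-\gamma(1-k))^2-(\beta^2-\gamma^2)k(2-k)}}{\beta^2-\gamma^2}.\end{gathered} \tag{7}$$

**Corollary 3.1** (Theorem 3.5 of [3], corrected) — The conclusions of Theorem 3.1 hold if the hypothesis $q<1$ is replaced by (7) together with $\rho\gamma<1-k$.

PROOF : The last inequality in (7) forces $\beta>\gamma$. Squaring it gives

$$(\beta^2-\gamma^2)\rho^2-2\rho\big(\alpha-\gamma(1-k)\big)+k(2-k)<0,$$

which is $t^2<(1-k-\rho\gamma)^2$. Since $\rho\gamma<1-k$, we get $t<1-k-\rho\gamma$. Hence $q\le2\kappa+\ell=k+t+\rho\gamma<1$. $\blacksquare$

If instead $\rho\gamma\ge1-k$, then Ding's factor $\theta=k+t+\rho\gamma$ is at least 1 and his argument does not apply. The next example shows that the added inequality cannot simply be dropped. It also shows that $q<1$ is the weakest sufficient condition that depends only on $\kappa$ and $\ell$.

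*Example 3.1* — Let $\kappa,\ell\ge0$ be given with $q=\sqrt{\kappa^2+\ell^2}\ge1$. In $H=\mathbb R^2$ put $d=(d_1,d_2)=(\ell/q,\kappa/q)$ and $f(x)=(x,d)+1$. Take

$$K=\mathbb R\times\{0\},\qquad g=T=I,\qquad A(x)=(d_1f(x),\,0),\qquad m(x)=(0,\,d_2f(x)).$$

The monotonicity and Lipschitz hypotheses hold with $\alpha=\beta=\lambda=\sigma=1$, $\gamma=\ell$ and $\mu=\kappa$. For $\rho=1$, formula (6) returns the given $\kappa$ and $\ell$.

Suppose $x$ solves (1). The constraint makes its second coordinate $d_2f(x)$, and the inequality makes its first coordinate $d_1f(x)$. So $x=f(x)d$, and $(x,d)=f(x)=(x,d)+1$, which is impossible. Thus (1) has no solution.

In particular, take $\kappa=5/13$ and $\ell=12/13$. The three inequalities in (7) become

$$\frac{10}{13}<1,\qquad 1>\frac{36+\sqrt{4000}}{169},\qquad \frac{108}{25}<\frac{117}{25},$$

and all are true. Hence Theorem 3.5 of [3] is false as printed.

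*Remark 3.2* : If $g=I$, $A=0$ and $\rho=\alpha/\beta^2$, then $q<1$ means $\mu<\alpha/\beta$, the known existence condition of [8, 12]. Taking $\alpha_n=1$ and $\beta_n=0$ shows that the plain projection iteration converges throughout this range. The factor $\kappa+\ell$ of [10, 13] requires $\mu<1-\sqrt{1-\alpha^2/\beta^2}$.

Lemma 2.1 also handles Ding's other iteration, in which the operators may have more than one value. Let $d_H$ denote the Hausdorff metric.

*Algorithm 3.2* (Algorithm 3.1 of [3]) — Suppose that $T,A$ have compact values and that $K(x)\subset g(H)$ for all $x$. Starting from $x_0\in H$, $u_0\in T(x_0)$ and $v_0\in A(x_0)$, choose $x_{n+1}$ with

$$g(x_{n+1})=m(x_n)+P_K\big(g(x_n)-m(x_n)-\rho(u_n-v_n)\big). \tag{8}$$

Then, following Nadler [7], use compactness to choose $u_{n+1}\in T(x_{n+1})$ and $v_{n+1}\in A(x_{n+1})$ with

$$\|u_{n+1}-u_n\|\le d_H(T(x_{n+1}),T(x_n)),\qquad \|v_{n+1}-v_n\|\le d_H(A(x_{n+1}),A(x_n)).$$

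**Theorem 3.2** — In the setting of Algorithm 3.2, let $g(H)$ be closed. Suppose that for all $x,x'\in H$, $u\in T(x)$ and $u'\in T(x')$, with $w=g(x)-g(x')$,

$$\begin{gathered}(u-u',w)\ge\alpha\|w\|^2,\qquad d_H(T(x),T(x'))\le\beta\|w\|,\\ d_H(A(x),A(x'))\le\gamma\|w\|,\qquad \|m(x)-m(x')\|\le\mu\|w\|.\end{gathered}$$

If $\mu^2+\ell^2<1$, then (1) has a solution $(x^*,u^*,v^*)$ such that $g(x_n)\to g(x^*)$, $u_n\to u^*$ and $v_n\to v^*$ in norm.

PROOF : Let $r_n=\|g(x_n)-g(x_{n-1})\|$. The $n$th increments of $u_n$, $v_n$ and $m(x_n)$ have norms at most $\beta r_n$, $\gamma r_n$ and $\mu r_n$. By (4), the increment of $g(x_n)-\rho(u_n-v_n)$ has norm at most $\ell r_n$. Lemma 2.1 and (8) give $r_{n+1}\le\sqrt{\mu^2+\ell^2}\,r_n$.

Hence $\sum r_n<\infty$, and $g(x_n),u_n,v_n$ converge. As $g(H)$ is closed, we may write their limits as $g(x^*),u^*,v^*$. The Lipschitz hypotheses give $m(x_n)\to m(x^*)$, $\operatorname{dist}(u_n,T(x^*))\to0$ and $\operatorname{dist}(v_n,A(x^*))\to0$. So $u^*\in T(x^*)$ and $v^*\in A(x^*)$. Since $P_K$ is continuous by (5), the limit of (8) is (3). $\blacksquare$

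*Remark 3.3* : By the computation in Corollary 3.1 with $k=2\mu$, the numerical hypothesis of Theorem 3.3 of [3] gives $\mu<1/2$ and $\ell\le1-2\mu$. This implies $\mu^2+\ell^2<1$ unless $\mu=0$ and $\ell=1$. So Theorem 3.2 contains that result except at this endpoint, where its convergence claim is false. To see this, take $H=K=\mathbb R$, $g=T=I$, $A=-I/2$, $m=0$ and $\rho=4/3$. Ding's hypotheses hold, and (8) becomes $x_{n+1}=-x_n$.

## 4. CONCLUDING REMARKS

Under the hypotheses of Theorem 3.1, the iteration mapping is $D+P_K(E-D)$, and Lemma 2.1 bounds its Lipschitz constant by $\sqrt{\kappa^2+\ell^2}$. Existence, uniqueness and convergence all follow from this one bound when it is less than 1. The result includes Ding's main theorem whenever his own contraction factor is less than 1. Example 3.1 shows that the printed version needs a correction, and that no weaker condition on $\kappa$ and $\ell$ alone is sufficient. An individual problem may still be solvable when $q\ge1$.
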